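\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title[Products of $d\times d$ nonnegative matrices]
{Almost sure convergence of products of $d\times d$ nonnegative matrices, with or without a Lyapunov gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_n$ be the product of $n$ i.i.d.\ matrices drawn from a finite set of $d\times d$ nonnegative matrices, no product of which is null. We prove that the nonnull normalized columns of $P_n$ converge almost surely to a common limit if and only if the Frobenius form has exactly one distinguished class and this class is primitive, in a sense that allows null rows and columns. The first two Lyapunov exponents may be equal. Under this condition only three rates of convergence occur: exponential, $\exp(-n^{1/2+o(1)})$, and polynomial. We give a criterion for each of them, and the error is at most $(\log n)^{O(1)}/n$ in all three cases. The same bound holds for the normalized image of a positive vector whenever a primitive class of maximal exponent has access to all the classes of maximal exponent. We also determine the nonnegative vectors $V$ for which $\frac{P_nV}{\Vert P_nV\Vert}$ converges exponentially, and their exact rate. This extends a theorem of A.~Thomas on $2\times2$ matrices to every dimension.
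\end{abstract}

\maketitle

\centerline{\sc Introduction}

\bigskip

Let $A(0),\dots,A(s-1)$ be nonnegative matrices of order $d\ge2$, let $\omega_1,\omega_2,\dots$ be independent letters with $\PP(\omega_n=k)=p_k>0$ for $0\le k<s$, and put
$$
P_n=A(\omega_1)\cdots A(\omega_n),\qquad P_{m,n}=A(\omega_{m+1})\cdots A(\omega_n).
$$
We write $A_u$ for the product along a finite, possibly empty, word $u$. We assume throughout that no $A_u$ is null, since otherwise $P_n$ is almost surely eventually null. The norm is the sum of the moduli of the entries, $[X]$ stands for $X/\Vert X\Vert$, and $e_1,\dots,e_d$ is the canonical basis. Statements about $[P_nV]$ always refer to the integers $n$ such that $P_nV\ne0$. The first two Lyapunov exponents are denoted by $\lambda_1\ge\lambda_2$.

For $d=2$ and matrices that are not all diagonal, Thomas \cite[Theorem 1]{T1} showed that exponential convergence of the normalized columns is equivalent to $\lambda_1>\lambda_2$. Under this inequality he obtained the convergence of $[P_nV]$ and the rank one property of the limit points of $[P_n]$. He treated the case $\lambda_1=\lambda_2$ by computing the triangular and monomial products explicitly.

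In higher dimension, the results on random products that we know rely on positivity or on a gap. Hennion \cite{H} assumes that the matrices have no null row or column and that some product is positive. Gerencs\'er and Gerencs\'er \cite{GG} identify the generic rate with the gap under a primitivity hypothesis, which is weakened in \cite{GS}. These three papers allow stationary sequences. For invertible matrices, the irreducibility hypothesis of the classical theory \cite{BL} was removed by Aoun and Guivarc'h \cite{AG} and by Barrientos and Malicet \cite{BM}, who keep the hypothesis $\lambda_1>\lambda_2$. Sufficient conditions for deterministic products are given in \cite{OT,T2}, and the powers of one reducible matrix are studied in \cite{Sc,LU}. Our main concern is the random reducible case without a gap, where several diagonal blocks grow at the same exponential rate.

We need some vocabulary. An index $i$ \emph{has access} to $j$ if $A_u(i,j)>0$ for some word $u$. The \emph{classes} are the equivalence classes of mutual access. We denote by $X^C$ the submatrix of $X$ on $C\times C$, and by $\gamma(C)$ the almost sure limit of $\frac1n\log\Vert P_n^C\Vert$. A class $C$ is \emph{live} if $\gamma(C)>-\infty$. A live class $C$ is

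\smallskip
-- \emph{critical} if $\gamma(C)=\lambda_1$;

-- \emph{distinguished} if $\gamma(C')<\gamma(C)$ for every other class $C'$ that has access to $C$ (for one matrix this is the notion used in \cite{Sc});

-- \emph{primitive} if the positive entries of some $A_u^C$ occupy exactly a rectangle $I\times J$. When the $A(k)^C$ have no null row or column, this means that some $A_u^C$ is positive.
\smallskip

\noindent Two classes $C,C'$ are \emph{twins} if $A_u^C$ and $A_u^{C'}$ have the same spectral radius for every word $u$.

For a vector $V\ge0$, let $\mathcal W_V$ be the span of the vectors $A_uV$. Let $\lambda_1(V)\ge\lambda_2(V)$ be the first two Lyapunov exponents of the restriction of $P_n$ to $\mathcal W_V$, a missing exponent being $-\infty$. We shall see that $\lambda_1(V)$ is the maximum of $\gamma(C)$ over the classes that have access to $\supp V$. The classes that attain it are called \emph{$V$-critical}. We say that $V$ is \emph{steady} if $\lambda_1(A_uV)\in\{\lambda_1(V),-\infty\}$ for every word $u$.

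\begin{thm}\label{main}
(i) The nonnull normalized columns of $P_n$ converge almost surely to a common limit $Z$ if and only if there is exactly one distinguished class $C$ and this class is primitive.

(ii) Suppose that this holds, and let $\varepsilon_n$ be the greatest distance between $Z$ and a nonnull normalized column of $P_n$. Then $C$ is critical, and almost surely:

\begin{enumerate}
\item[(a)] if no other class is critical, then $\frac1n\log\varepsilon_n\to\lambda_2-\lambda_1<0$;
\item[(b)] if there is a critical class $C'\ne C$ such that all the critical classes with access to $C'$, including $C'$, are twins of $C$, then for a constant $K$ and all large $n$
$$
n^{-K}\le\varepsilon_n\le\frac{(\log n)^{12d}}n;
$$
\item[(c)] in every other case, for all large $n$,
$$
\exp\big(-\sqrt n\,(\log n)^2\big)\le\varepsilon_n\le\exp\big(-\sqrt n\,(\log n)^{-6d}\big).
$$
\end{enumerate}
In the cases (b) and (c) one has $\lambda_1=\lambda_2$.

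(iii) Let $V\ge0$ satisfy $\lambda_1(V)>-\infty$, and suppose that one $V$-critical class is primitive and has access to all the others. If $V$ is steady, then $[P_nV]$ converges almost surely, with an error at most $(\log n)^{12d}/n$ for all large $n$. If $V$ is not steady, it diverges almost surely. If one critical class is primitive and has access to all the critical classes, then almost surely every limit point of $[P_n]$ has rank $1$.

(iv) Let $V\ge0$ satisfy $\lambda_1(V)>-\infty$. If $V$ is steady and $\lambda_2(V)<\lambda_1(V)$, then almost surely $[P_nV]$ has a limit $Z$ and
$$
\limsup_{n\to\infty}\frac1n\log\big\Vert[P_nV]-Z\big\Vert=\lambda_2(V)-\lambda_1(V).
$$
Otherwise the probability that $[P_nV]$ converges exponentially is $0$.
\end{thm}

The columns may also converge to different limits.

\begin{cor}\label{columns}
Suppose that the distinguished classes have pairwise distinct exponents $\gamma(C)$. Then every column of $P_n$ is almost surely either eventually null or convergent after normalization, if and only if all the distinguished classes are primitive and all the $e_j$ are steady.
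\end{cor}

After some examples and preliminaries, the proof is divided as follows:

-- the exponential case (iv) is in Section \ref{exponential};

-- the estimates without a gap, and (iii), are in Sections \ref{fluctuations} and \ref{critical};

-- the items (i) and (ii) and Corollary \ref{columns} are in Section \ref{allcolumns}.

\noindent Section \ref{matrix} sharpens the last item of \cite[Theorem 1]{T1}, which concerns the convergence of the matrix $[P_n]$ itself.

\begin{rem}
(i) A positive vector $V$ is always steady, because $A_uV$ vanishes on no live class. If the $A(k)$ are invertible, every $V\ge0$ is steady, because $A_uV$ vanishes on no class that meets $\supp V$.

(ii) Suppose that the live classes are primitive and totally ordered by access. This depends only on the position of the null entries. Then Theorem \ref{main}~(iii) applies to every $V$ with $\lambda_1(V)>-\infty$, whatever the positive entries and the probabilities.

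(iii) When the hypothesis on the classes in Theorem \ref{main}~(iii) fails, we decide whether $[P_nV]$ converges exponentially, but not in general whether it converges more slowly. The last example of Section \ref{examples} shows that other rates then appear.
\end{rem}

The letter $K$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ involve deterministic positive constants, which may change from line to line. The constants in $O(\cdot)$ may be random. Asymptotic statements hold almost surely.

\section{Some examples of order three}\label{examples}

The first, second and fourth examples of \cite[Section 1]{T1} belong to the cases (b), (a) and (c) respectively. The following ones show what changes when $d=3$.

\smallskip
-- \emph{The inequality $\lambda_1>\lambda_2$ is no longer the right criterion.} Take $s=1$ and $A(0)=\left(\begin{smallmatrix}S&0\\0&c\end{smallmatrix}\right)$. If $S$ is a positive stochastic matrix of order $2$ and $c=1$, all the normalized columns converge exponentially and $\lambda_1=\lambda_2$. If $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $c=2$, then $\lambda_1>\lambda_2$ and two columns diverge.

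\smallskip
-- \emph{A vector that is not steady.} Let
$$
A(0)=\begin{pmatrix}1&0&1\\0&2&0\\0&0&0\end{pmatrix},\qquad A(1)=\begin{pmatrix}1&0&0\\0&2&1\\0&0&0\end{pmatrix}.
$$
Then $\lambda_1(e_3)=\log2$ and $\lambda_2(e_3)=0$, but $[P_ne_3]$ is $e_1$ or $e_2$ according to the value of $\omega_n$.

\smallskip
-- \emph{The bound in (b) cannot be replaced by $O(1/n)$.} Let $p_0=p_1=\frac12$, $a_0=2$, $a_1=\frac12$, and define the simple random walk $S_t$ by $2^{S_t}=a_{\omega_1}\cdots a_{\omega_t}$. For
$$
A(k)=\begin{pmatrix}a_k&a_k&0\\0&a_k&1\\0&0&1\end{pmatrix}\quad\text{one has}\quad
P_ne_3=\begin{pmatrix}\sum_{0\le t<n}t2^{S_t}\\ \sum_{0\le t<n}2^{S_t}\\1\end{pmatrix}.
$$
We are in the case (b) with $Z=e_1$, and $1/\varepsilon_n\le2+\sum t2^{S_t}/\sum2^{S_t}$. Fix $0<a<1$. For large $n$, the event $\max_{t\le an}S_t\ge\sqrt n+\max_{an<t<n}S_t$ implies $1/\varepsilon_n\le an+3$. By Donsker's theorem its probability has a positive limit. Since $\sup S_t=\infty$, the Hewitt--Savage law shows that it occurs infinitely often with probability $1$. Hence $\limsup n\varepsilon_n=\infty$.

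\smallskip
-- \emph{The bound in (iii) needs the hypothesis of access.} Let $A(0)$ and $A(1)$ be obtained from the identity by putting a $1$ at the place $(1,3)$ and $(2,3)$ respectively. Then $[P_ne_3]$ tends to ${}^t(p_0,p_1,0)$. By the law of the iterated logarithm, the error is infinitely often of order $\sqrt{\log\log n/n}$.

\section{The Lyapunov exponents of $P_n$}

The \emph{exponent} of an i.i.d.\ sequence of square matrices $X_k$ with $\EE\log^+\Vert X_1\Vert<\infty$ is the almost sure limit of $\frac1n\log\Vert X_1\cdots X_n\Vert$. By the subadditive ergodic theorem it exists in $[-\infty,\infty)$ and is also the limit of the expectations. The exponent of the $A(\omega_n)$ is $\lambda_1$, and that of their exterior squares is $\lambda_1+\lambda_2$.

We put $\Vert Y\wedge Z\Vert=\sum_{i<j}|Y_iZ_j-Y_jZ_i|$. For probability vectors, the identities $Y\wedge Z=(Y-Z)\wedge Z$ and $Y_i-Z_i=\sum_j(Y_iZ_j-Y_jZ_i)$ give
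\begin{equation}\label{wedge}
\Vert Y\wedge Z\Vert\le\Vert Y-Z\Vert\le2\Vert Y\wedge Z\Vert.
\end{equation}
Since the alphabet is finite,
\begin{equation}\label{entries}
A_u(i,j)>0\quad\Longrightarrow\quad e^{-K|u|}\le A_u(i,j)\le e^{K|u|}.
\end{equation}
Thus $\lambda_1$ is finite, and a class $C$ is live if and only if no $A_u^C$ is null. Also, $P_nV$ is eventually null when $\lambda_1(V)=-\infty$.

The next lemma is classical for invertible matrices \cite{FK}. We include the proof because ours may be singular.

\begin{lem}\label{triangular}
If the $X_k$ are block triangular for a fixed decomposition, their exponent is the greatest exponent of the diagonal blocks.
\end{lem}

\begin{proof}
Only the upper bound needs a proof. Let $b$ be a real number greater than the exponents of the diagonal blocks. For each diagonal block $X'_k$ there are $N$ and $c$ such that $\EE\max(\log\Vert X'_1\cdots X'_N\Vert,-c)<Nb$. Moreover $\max_{k\le n}\log^+\Vert X_k\Vert=o(n)$. Grouping the factors $N$ by $N$ and using the law of large numbers, we get
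$$
\log\Vert X'_{r+1}\cdots X'_t\Vert\le(t-r)b+o(n)\quad\text{uniformly in }0\le r\le t\le n.
$$
Each block of $X_1\cdots X_n$ is a sum of polynomially many terms. Each term is a product of boundedly many such diagonal products and boundedly many off-diagonal blocks of single factors. So its norm is at most $e^{nb+o(n)}$.
\end{proof}

Let $I_V$ be the set of the indices that have access to $\supp V$. The coordinate subspace $\mathbb R^{I_V}$ is invariant and contains $\mathcal W_V$, and some finite sum of vectors $A_uV$ has support $I_V$. By nonnegativity, the restrictions of $P_n$ to these two subspaces have comparable norms. Therefore
\begin{equation}\label{lambdaV}
\lambda_1(V)=\max\{\gamma(C)\;;\;C\subset I_V\}.
\end{equation}

\section{Grouping the factors of $P_n$}\label{grouping}

We cut $P_n$ into i.i.d.\ factors that have the same null entries. For deterministic sequences, a grouping with a constant zero pattern is constructed in \cite[Theorem 1.1]{T2}. The use of the minimal ideal is standard for random walks on semigroups \cite{HM}, and our word $w$ plays a role similar to that of the pseudo-mixing words of \cite{BCG}.

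The \emph{pattern} of a nonnegative matrix is the Boolean matrix that indicates its positive entries. The patterns of the $A_u$, for $u$ nonempty, form a finite semigroup $\mathcal S$. We use the following part of the Rees--Suschkewitsch theorem (see \cite[Chapter 1]{HM}): the minimal ideal of $\mathcal S$ contains an idempotent $E$, and $H=E\mathcal SE$ is a group with identity $E$. Fix a nonempty word $w$ such that $W=A_w$ has the pattern $E$. Then $H$ is the set of the patterns of the matrices $WA_uW$.

For $h\in H$ we write $i\to_hj$ if $h(i,j)=1$, and we write $\to$ for $\to_E$. The relation $\to$ is transitive. We put two distinct indices $i,j$ in the same \emph{block} if $i\to j\to i$. Each block is contained in a class. Since $h=EhE$, the relation $i\to_hj$ depends only on the blocks of $i$ and $j$. A block $B$ is \emph{live} if $B\to B$, and the other blocks are singletons. As $E$ is equal to all its powers and a long path repeats an index,
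\begin{equation}\label{factor}
i\to j\quad\Longrightarrow\quad i\to B\to j\ \text{ for some live block }B.
\end{equation}

\begin{lem}\label{blocks}
Let $B$ be a live block and $C$ its class.

(a) For every $h\in H$ there is a live block $B'\subset C$ with $B\to_hB'\to_{h^{-1}}B$.

(b) If $B'\subset C$ is a live block, then $B\to_hB'$ for some $h\in H$, and $B'\to_{h^{-1}}B$ for every such $h$. In particular $B\to B'$ implies $B=B'$.

(c) For $j\in B$ and any word $u$, the vector $A_uWe_j$ does not vanish on $C$.

(d) If $U\ge0$ and $C$ has access to $\supp WU$, then $\supp WU$ contains a live block of $C$.

Moreover a class is live if and only if it contains a live block, and a live class is primitive if and only if it contains only one.
\end{lem}

\begin{proof}
(a) Write $B\to B$ by means of $E=hEh^{-1}$, and apply (\ref{factor}) to the middle step.

(b) By mutual access there are $h,g\in H$ with $B\to_hB'\to_gB$. For any such $h$, choose $m\ge1$ with $(hg)^m=E$. Then $h^{-1}=g(hg)^{m-1}$, so $B'\to_{h^{-1}}B$.

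(c) Let $h$ be the pattern of $WA_uW$. By (a), applied to $h^{-1}$, we have $B'\to_hB$ for some $B'\subset C$. A path that realizes this relation stays in $C$.

(d) There is a word $u$ such that $WA_uWU$ is positive on $B$. Let $h$ be the pattern of $WA_uW$ and take $B'$ as in (a). Then $B'$ is contained in the support of $h^{-1}hU$, which is $\supp WU$.

By (c), a class that contains a live block is live. Conversely, if $C$ is live then $E^C\ne0$, and (\ref{factor}) gives a live block in $C$. If this block is unique, (\ref{factor}) shows that $E^C$ is a rectangle. If some $A_u^C$ has a rectangular pattern, so do all the powers of $(WA_uW)^C$. Then $E^C$ is a rectangle, and any two live blocks of $C$ coincide.
\end{proof}

Enlarge the probability space by independent fair coins $\xi_n\in\{0,1\}$. This does not affect almost sure statements about $\omega$. Let $q=|w|$, and call $n\ge q$ \emph{marked} if $\omega_{n-q+1}\dots\omega_{n+q}=ww$ and $\xi_n=1$. Let $\sigma_0$ be the first marked integer, and $\sigma_{i+1}$ the first marked integer $n\ge\sigma_i+2q$.

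The words $\omega_{\sigma_i+1}\dots\omega_{\sigma_{i+1}}$ are i.i.d., and their lengths have an exponential moment. They have the form $wuw$, and thanks to the coins every word of this form has a positive probability. So the patterns of the $P_{\sigma_0,\sigma_i}$ form a random walk on the finite group $H$, whose steps have full support. Let $\tau_0=\sigma_0$, and let $\tau_1<\tau_2<\cdots$ be the times $\sigma_i$, $i\ge1$, at which this walk is equal to $E$. We put
$$
M_k=P_{\tau_{k-1},\tau_k},\qquad Q_{r,t}=M_{r+1}\cdots M_t,\qquad Q_t=Q_{0,t},\qquad\ell_k=\tau_k-\tau_{k-1}.
$$
The pairs $(M_k,\ell_k)$ are i.i.d.\ and $\ell_1$ has an exponential moment. With $\bar\ell=\EE\ell_1$, we have therefore
\begin{equation}\label{gaps}
\tau_k\sim k\bar\ell,\qquad\max_{t\le k}\ell_t\le K\log k\quad\text{for large }k.
\end{equation}
The support of the law of $M_1$ is the whole semigroup
$$
\mathcal M=\{WA_uW\;;\;WA_uW\text{ has the pattern }E\}.
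$$
The initial factor $P_{\tau_0}$ has the form $A_uW$, so Lemma \ref{blocks}~(c) applies to it.

Two rows of $W$ indexed by the same block have the same support, and so do two columns. Hence, uniformly in $M\in\mathcal M$,
\begin{equation}\label{comparable}
M(i,j)\asymp M(i',j')\qquad(i,i'\in B,\ \ j,j'\in B').
\end{equation}
Let $F_{BB'}(r,t)$ be the sum of the entries of $Q_{r,t}$ on $B\times B'$. By (\ref{comparable}),
\begin{equation}\label{chapman}
F_{BB''}(r,t)\asymp\sum_{B'}F_{BB'}(r,t')\,F_{B'B''}(t',t)\qquad(r\le t'\le t).
\end{equation}
We shall also expand $Q_{r,t}$ as a sum over the paths $i_r\to\dots\to i_t$. A path never returns to a block that it has left. Its \emph{itinerary} is the sequence of the blocks of $i_r,\dots,i_t$. There are at most $K(t-r+1)^d$ itineraries, and each one consists of at most $d$ stays, separated by jumps. By (\ref{comparable}), the total weight of an itinerary is, up to constants, the product of the factors $F_{BB}(r',t')$ of its stays and the factors $F_{BB'}(t',t'+1)$ of its jumps.

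Let $\beta(B)$ be the exponent of the matrices $M_k^B$.

\begin{lem}\label{beta}
If $B$ is a live block of the class $C$, then $\beta(B)=\bar\ell\,\gamma(C)$.
\end{lem}

\begin{proof}
By Lemma \ref{triangular}, $\bar\ell\gamma(C)$ is the greatest $\beta(B)$ with $B\subset C$. So it is enough to show that $\beta(B)\ge\beta(B')$ for any two distinct live blocks of $C$. Choose $h$ with $B\to_hB'\to_{h^{-1}}B$, and let $\tau'_0<\tau'_1<\cdots$ be the times $\sigma_i$ at which the walk is equal to $h$. The words read between these times are i.i.d., with the same law as the words read between the $\tau_k$. Given a large $k$, let $l$ be the last index with $\tau'_l<\tau_k$. Then $l\sim k$ and $\tau_k-\tau'_l=O(\log k)$. In
$$
Q_k=P_{\tau_0,\tau'_0}\,P_{\tau'_0,\tau'_l}\,P_{\tau'_l,\tau_k}
$$
the outer factors have the patterns $h$ and $h^{-1}$. By (\ref{entries}), $F_{BB}(0,k)\ge e^{\beta(B')k+o(k)}$.
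\end{proof}

\begin{pro}\label{growth}
Let $V\ge0$ satisfy $\lambda_1(V)>-\infty$. The set $\mathcal N=\{n\ge0\;;\;P_nV\ne0\}$ is infinite, and the gap that follows $n\in\mathcal N$ is $O(\log n)$. If $V$ is steady, then $\Vert P_nV\Vert=e^{\lambda_1(V)n+o(n)}$ for $n\in\mathcal N$.
\end{pro}

\begin{proof}
By (\ref{lambdaV}), some $A_uV$ is positive at an index of a live block. By Lemma \ref{blocks}~(c), $n\in\mathcal N$ whenever $\omega_1\dots\omega_n$ ends with $wu$. This proves the first assertion.

In the second assertion the upper bound is clear. For a large $n\in\mathcal N$, let $k$ be the last index with $\tau_k+q\le n$. The vector $P_{\tau_k,n}V$ is nonnull and has the form $WU$ with $U\ge0$. By (\ref{factor}) its support contains a live block, so $\lambda_1(WU)>-\infty$. Since $V$ is steady, $\lambda_1(WU)=\lambda_1(V)$. By (\ref{lambdaV}) and Lemmas \ref{blocks}~(d) and \ref{beta}, $\supp WU$ contains a live block $B$ with $\beta(B)=\bar\ell\lambda_1(V)$. The positive entries of $WU$ are at least $n^{-O(1)}$, and the columns of $P_{\tau_0}$ indexed by $B$ are nonnull. Thus
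$$
\Vert P_nV\Vert=\Vert P_{\tau_0}Q_kWU\Vert\ge n^{-O(1)}F_{BB}(0,k)=e^{\lambda_1(V)n+o(n)}.\qedhere
$$
\end{proof}

We now construct the limits. Let $B$ be a live block of a distinguished class $C$, let $\beta=\beta(B)$, and fix $j\in B$. Let $\Pi$ be the coordinate projection on the union of $B$ and of the blocks $B'$ with $\beta(B')<\beta$. By Lemmas \ref{blocks}~(b) and \ref{beta}, this union contains every $i$ such that $i\to j$. We put $Q^*_0=\Pi$ and $Q_k^*=(\Pi M_1\Pi)\cdots(\Pi M_k\Pi)$.

\begin{pro}\label{perron}
The vectors $[Q_ke_j]$ converge to a vector $Y_B$, and there is $\delta>0$ such that, uniformly in $X\in\mathbb R^d$,
\begin{equation}\label{star}
\Vert Q_k^*X\wedge Y_B\Vert=O\big(e^{(\beta-\delta)k}\Vert X\Vert\big).
\end{equation}
The vectors $[P_{\tau_k}e_j]$ converge to $Z_B=[P_{\tau_0}Y_B]$. The vector $Z_B$ does not vanish on $C$, and is supported by indices that have access to $C$. For any index $j'$,
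\begin{equation}\label{support}
\supp Z_B\subset\supp P_{\tau_0}e_{j'}\quad\Longrightarrow\quad j\to j'.
\end{equation}
\end{pro}

\begin{proof}
The matrices $\wedge^2(\Pi M_k\Pi)$ are block triangular. Their nonnull diagonal blocks have the form $M_k^{B'}\otimes M_k^{B''}$ with $B'\ne B''$, or $\wedge^2M_k^{B'}$, where $B',B''$ are retained by $\Pi$. All of them have an exponent less than $2\beta$. This is clear except for $\wedge^2M_k^B$. For that one we use Birkhoff's theorem \cite[Chapter 3]{S}: a positive matrix whose entries are within a ratio $\kappa$ contracts the Hilbert distance by a factor at most $\frac{\kappa-1}{\kappa+1}$. By (\ref{comparable}), the distance between the normalized columns of $Q_k^B$ is then exponentially small, and so is $\Vert\wedge^2Q_k^B\Vert/\Vert Q_k^B\Vert^2$.

Lemma \ref{triangular} now gives $\Vert\wedge^2Q_k^*\Vert=O(e^{(2\beta-2\delta)k})$ for some $\delta>0$. It also gives $\Vert Q_k^*\Vert=e^{\beta k+o(k)}$, and the vector $Q_ke_j=Q_k^*e_j$ has a norm of the same form. Since $Q_{k+1}e_j=Q_k^*(M_{k+1}e_j)$, (\ref{wedge}) shows that $[Q_ke_j]$ converges to some $Y_B$, with an error at most $e^{-2\delta k+o(k)}$. The estimate (\ref{star}) follows from
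$$
\Vert Q_k^*X\wedge Y_B\Vert\le\Vert Q_k^*X\wedge[Q^*_ke_j]\Vert+\Vert Q_k^*X\Vert\,\Vert[Q_ke_j]-Y_B\Vert.
$$
The mass of $[Q_ke_j]$ on $B$ is $e^{o(k)}$, which exceeds the error, so $Y_B$ does not vanish on $B$. By Lemma \ref{blocks}~(c), $Z_B$ is well defined and does not vanish on $C$. As it is the limit of $[P_{\tau_k}e_j]$, its support has access to $j$.

Finally, there is a nonnegative matrix $X$ such that $XP_{\tau_0}$ has the pattern $E$, because the pattern of $WP_{\tau_0}$ is invertible in $H$. Applying $X$ to the inclusion in (\ref{support}), we get $j\in\supp WY_B\subset\supp We_{j'}$.
\end{proof}

\section{The case where the convergence is exponential}\label{exponential}

The first half of the next proof is the usual estimate behind the multiplicative ergodic theorem \cite{R}. The second half shows that the convergence of one vector forces that of all its images.

\begin{proof}[Proof of Theorem \ref{main} (iv)]
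Let $R_n$ be the restriction of $P_n$ to $\mathcal W_V$. Suppose that $V$ is steady and $\lambda_2(V)<\lambda_1(V)$. For consecutive elements $n<n'$ of $\mathcal N$, Proposition \ref{growth} and (\ref{wedge}) give
$$
\big\Vert[P_nV]-[P_{n'}V]\big\Vert\lesssim\frac{\Vert\wedge^2R_n\Vert\,\Vert P_{n,n'}V\Vert}{\Vert P_nV\Vert\,\Vert P_{n'}V\Vert}\le\Vert\wedge^2R_n\Vert\,e^{-2\lambda_1(V)n+o(n)}.
$$
By summation, $[P_nV]$ converges and the upper limit in the statement is at most $\lambda_2(V)-\lambda_1(V)$.

Now assume only $\lambda_1(V)>-\infty$. For $\delta>0$, let $\Omega_\delta$ be the event that $[P_nV]$ has a limit $Z$ and that this upper limit is less than $-\delta$. It remains to prove that $\PP(\Omega_\delta)>0$ implies that $V$ is steady and $\lambda_2(V)\le\lambda_1(V)-\delta$.

Put $Y_n=[P_mV]$, where $m$ is the last element of $\mathcal N\cap[0,n]$. On $\Omega_\delta$ we have $\Vert Y_n-Z\Vert=o(e^{-\delta n})$ by Proposition \ref{growth}. Fix a nonempty word $u$. The event
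$$
\Gamma_n=\big\{P_nA_uV\ne0,\ \Vert[P_nA_uV]-Y_n\Vert>e^{-\delta n}\big\}
$$
depends only on $\omega_1,\dots,\omega_n$. The next $|u|$ letters spell $u$ with a fixed positive probability. Apply L\'evy's conditional Borel--Cantelli lemma along each residue class modulo $|u|$. It shows that if $\Gamma_n$ occurs infinitely often, then almost surely it is followed by $u$ infinitely often. At those times $\Vert Y_{n+|u|}-Y_n\Vert>e^{-\delta n}$, which happens only finitely often on $\Omega_\delta$. So, almost surely on $\Omega_\delta$ and for every word $u$,
\begin{equation}\label{orbit}
\big\Vert[P_nA_uV]-Z\big\Vert=O(e^{-\delta n})\quad\text{whenever }P_nA_uV\ne0.
\end{equation}
Choose a basis of $\mathcal W_V$ among the $A_uV$. Then (\ref{orbit}) and (\ref{wedge}) yield $\Vert\wedge^2R_n\Vert=O(e^{-\delta n}\Vert R_n\Vert^2)$, whence $\lambda_2(V)\le\lambda_1(V)-\delta$.

Suppose that $-\infty<\lambda_1(A_vV)<\lambda_1(V)$ for some word $v$, and let $C$ be a $V$-critical class. It has no access to $\supp A_vV$. So the vectors $P_nA_vV$ vanish on $C$, and infinitely many of them are nonnull. By (\ref{orbit}), $Z$ vanishes on $C$. Some finite sum of vectors $A_uV$ is positive on $C$, so (\ref{orbit}) now gives $\Vert P_n^C\Vert=O(e^{-\delta n}\Vert R_n\Vert)$. This contradicts $\gamma(C)=\lambda_1(V)$.
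\end{proof}

\section{The fluctuations of the diagonal blocks}\label{fluctuations}

In this section and the next one we assume that
\begin{equation}\tag{$*$}\label{hyp}
\text{a primitive critical class $C$ has access to all the critical classes.}
\end{equation}
Then $C$ is distinguished. Let $B_0$ be its only live block, and $\beta=\beta(B_0)=\bar\ell\lambda_1$. The live blocks of the critical classes are called \emph{critical}. By Lemma \ref{blocks}~(d), $B_0\to B$ for every critical block $B$.

For a live block $B$ and $M\in\mathcal M$ we put
$$
D_B(M)=\log\Vert M^B\Vert-\log\Vert M^{B_0}\Vert,\qquad b_B=\beta(B)-\beta\le0.
$$
By (\ref{entries}), $|D_B(M_1)|$ has an exponential moment. By (\ref{comparable}), there is a constant $\kappa$ such that
\begin{equation}\label{quasi}
|D_B(MM')-D_B(M)-D_B(M')|\le\kappa\qquad(M,M'\in\mathcal M).
\end{equation}
A critical block $B$ is \emph{flat} if $D_B$ is bounded on $\mathcal M$, and \emph{diffusive} otherwise. On groups, functions that satisfy (\ref{quasi}) are compared with martingales by Bj\"orklund and Hartnick \cite{BH}. We need a finite time version of this idea.

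\begin{lem}\label{martingale}
Let $B$ be a live block, $D=D_B$ and $b=b_B$.

(a) For $x>0$, one has $\PP\big(\max_{0\le r<t\le L}|D(Q_{r,t})-(t-r)b|>x\sqrt L\big)\le K/x^2$.

(b) If $b<0$, then $\max_{0\le r<t\le L}D(Q_{r,t})\le K\log L$ for all large $L$.

(c) If $B$ is diffusive and $1\le y\le L^{1/8}$, then with probability at least $1-K/y$ there is $0<t<L$ with $D(Q_t)>\sqrt L/y^2$. The same holds for $-D$.
\end{lem}

\begin{proof}
By (\ref{quasi}), $|\EE D(Q_t)-tb|\le\kappa$. Consider the martingale
$$
N_t=\EE\big(D(Q_L)\mid M_1,\dots,M_t\big)-\EE D(Q_L)\qquad(0\le t\le L).
$$
By (\ref{quasi}) and independence, for $1\le t\le L$,
\begin{equation}\label{increments}
|N_t-D(Q_t)+tb|\le3\kappa,\qquad|N_t-N_{t-1}-D(M_t)+b|\le7\kappa.
\end{equation}
Hence $\EE N_L^2\le KL$, and (a) follows from Doob's inequality and (\ref{quasi}).

For small $\theta>0$, (\ref{increments}) shows that the conditional expectation of $e^{\theta(N_t-N_{t-1})}$ given the past is at most $e^{K\theta^2}$. If $b<0$, we can therefore fix $\theta>0$ such that $\EE e^{\theta D(Q_t)}\le K$ for all $t$. The maximum in (b) then exceeds $4\theta^{-1}\log L$ with probability at most $K/L^2$. This proves (b).

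If $B$ is diffusive, $D(M_1)$ takes, with positive probabilities, two values that differ by more than $14\kappa+2$. By (\ref{increments}), the conditional variances of the increments of $N_t$ are then at least some constant $c>0$. Put $x=\sqrt L/y^2+3\kappa$ and $z=\sqrt L/y$. Let $T$ be the first time at which $N_t\notin[-z,x]$, or $L$ if there is none. The variable $\Delta=\max_t|N_t-N_{t-1}|$ satisfies $\EE\Delta^4\le KL$, so its $L^2$ norm is at most $K\sqrt L/y^2$. By optional stopping,
$$
z\,\PP(N_T<-z)\le\EE N_T^+\le x+\EE\Delta\le K\sqrt L/y^2,\qquad c\,\EE T\le\EE N_T^2\le KL/y^2.
$$
So the events $N_T<-z$ and $T=L$ have probability at most $K/y$. Outside them $N_T>x$, hence $D(Q_T)>\sqrt L/y^2$. The proof for $-D$ is the same.
\end{proof}

\begin{lem}\label{twins}
A critical block $B$ is flat if and only if its class $C'$ is a twin of $C$.
\end{lem}

\begin{proof}
Let $\rho$ denote the spectral radius. If $C'$ and $C$ are twins, then for $M\in\mathcal M$ we have, by (\ref{comparable}),
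$$
\Vert M^B\Vert\asymp\rho(M^B)\le\rho(M^{C'})=\rho(M^C)=\rho(M^{B_0})\asymp\Vert M^{B_0}\Vert.
$$
So $D_B$ is bounded above, and $B$ is flat by Lemma \ref{martingale}~(c).

Suppose that $B$ is flat. For each $h\in H$, fix a matrix $X_h$ of the form $WA_vW$ with pattern $h$. Given a word $u$, let $A_u(i,j)$ be the greatest entry of $A_u^{C'}$. Choose words $u',u''$ of length less than $d$ that lead from $B$ to $i$ and from $j$ to $B$. The pattern $h$ of $WA_{u'uu''}W$ satisfies $B\to_hB$, hence also $B\to_{h^{-1}}B$. The matrix $M=WA_{u'uu''}WX_{h^{-1}}$ belongs to $\mathcal M$, and
$$
\Vert A_u^{C'}\Vert\lesssim\Vert M^B\Vert\asymp\Vert M^{B_0}\Vert\le\Vert M^C\Vert\lesssim\Vert A_u^C\Vert.
$$
Exchanging $B$ and $B_0$ gives the reverse inequality. Applied to the powers of $u$, these inequalities give $\rho(A_u^{C'})=\rho(A_u^C)$.
\end{proof}

By Lemmas \ref{blocks}~(d) and \ref{twins}, the condition in Theorem \ref{main}~(ii)~(b) is equivalent to the following one:
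\begin{equation}\tag{$**$}\label{flat}
\text{for some critical block $B'\ne B_0$, every critical block $B\to B'$ is flat.}
\end{equation}

\section{The case where one primitive class has access to all the critical classes}\label{critical}

We still assume (\ref{hyp}). Let $J_0$ be the coordinate projection on $B_0$, and $J$ the coordinate projection on the union of the other critical blocks. Let $\eta_n$ be the least nonnegative number such that
$$
\Vert JQ_nX\Vert\le\eta_n\Vert J_0Q_nX\Vert\quad\text{for all }X\ge0.
$$
It is finite for $n\ge1$, because $B_0\to B$ for every critical block $B$. It is nonincreasing in $n$, and it is $0$ if $C$ is the only critical class.

The next proposition is the central estimate. A path that starts from another critical block stays in a single block during a long interval of time. We replace its beginning by paths that start from $B_0$ and join it during this interval, and we show that these are much heavier.

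\begin{pro}\label{ratio}
(a) One has $\eta_n=O\big((\log n)^{11d}/n\big)$. If (\ref{flat}) fails, there is $c>0$ such that $\eta_n\le\exp\big(-c\sqrt n\,(\log n)^{-11d/2}\big)$ for all large $n$.

(b) Let $B'$ be a critical block. For all large $n$, the ratio $F_{B'B'}(0,n)/\sum_BF_{BB'}(0,n)$ is at least $e^{-K\sqrt n\log n}$. It is at least $n^{-K}$ if every critical block $B\to B'$ is flat.
\end{pro}

\begin{proof}
Put $G_{BB'}(r,t)=F_{BB'}(r,t)/F_{B_0B_0}(r,t)$. The relation (\ref{chapman}) and the expansion over itineraries remain valid for $G$. We have $G_{B_0B_0}=1$, and $G_{BB}(r,t)=e^{D_B(Q_{r,t})}$ if $B$ is live and $r<t$.

For $n=2^m$, put $\Lambda=m^{11}$ and $L_i=\Lambda^i\lfloor n/\Lambda^d\rfloor$ for $0\le i\le d$. Below, $(L,L')$ is any of the pairs $(L_i,L_{i+1})$, and $N$ is any of the numbers $L_0,\dots,L_d,n$. Almost surely, the following properties hold for all large $m$.

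\begin{enumerate}
\item[(A)] If $B\to B'$ and $1\le t\le n$, then $e^{-Km}\le G_{BB'}(t-1,t)\le e^{Km}$.
\item[(B)] If $B$ is live and $0\le r<t\le N$, then $|D_B(Q_{r,t})-(t-r)b_B|\le m\sqrt N$.
\item[(C)] If $B$ is diffusive, there are $t^+$ and $t^-$, strictly between $L$ and $L'$, such that $\pm D_B(Q_{L,t^\pm})\ge\frac12m^{3/2}\sqrt L$.
\item[(D)] For all $B,B'$ there is $1\le l<\Lambda$ with $G_{BB'}(0,L)\le G_{BB'}(lL,(l+1)L)$.
\end{enumerate}

\noindent Indeed, (A) follows from (\ref{entries}) and (\ref{gaps}). The three other properties fail with probability at most $K/m^2$, so the Borel--Cantelli lemma applies. For (B) this is Lemma \ref{martingale}~(a). For (C) it is Lemma \ref{martingale}~(c), with the length $L'-L\ge\frac14m^{11}L$ and $y=m^2$. For (D), the first of $\Lambda$ i.i.d.\ variables exceeds all the others with probability at most $1/\Lambda$.

Since all the $b_B$ are nonpositive, (A), (B) and the expansion over itineraries give, for all blocks $B,B'$,
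\begin{equation}\label{apriori}
G_{BB'}(r,t)\le e^{Km\sqrt N}\qquad(0\le r<t\le N).
\end{equation}

(a) There are at most $d$ blocks. So every path of length $n$ lies in one and the same block $B'$ at the two times of some pair $(L,L')$, and this block is live. Let $X\ge0$, and let $x_{B'}(L')$ be the mass of $Q_{L',n}X$ on $B'$. Then
$$
\Vert JQ_nX\Vert\lesssim\sum_{(L,L')}\ \sum_{B,B'}F_{BB'}(0,L)\,F_{B'B'}(L,L')\,x_{B'}(L'),
$$
where $B\ne B_0$ is critical, $B'$ is live and $B\to B'$. In particular $B_0\to B'$ and $B'\ne B_0$. For each term of this sum we also have
$$
\Vert J_0Q_nX\Vert\gtrsim F_{B_0B'}(0,L')\,x_{B'}(L').
$$
Hence $\eta_n$ is at most a constant times the greatest of the numbers
$$
R=\frac{G_{BB'}(0,L)\,G_{B'B'}(L,L')}{G_{B_0B'}(0,L')}.
$$
There are four cases.

\smallskip
\emph{1. The block $B'$ is not critical.} The denominator is $\gtrsim G_{B_0B'}(L'-1,L')\ge e^{-Km}$. By (B) and (\ref{apriori}),
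$$
R\le\exp\big(b_{B'}(L'-L)+Km\sqrt{L'}\big),\quad\text{with }b_{B'}<0.
$$

\emph{2. The block $B'$ is diffusive.} Let $t=t^-$ be given by (C) for $B'$. The denominator is $\gtrsim G_{B_0B'}(t-1,t)\,G_{B'B'}(t,L')$. Therefore
$$
R\le e^{Km}\,G_{BB'}(0,L)\,G_{B'B'}(L,t)\le\exp\big((Km-\tfrac12m^{3/2})\sqrt L\big).
$$

\emph{3. The block $B'$ is flat, and some diffusive block $B''$ satisfies $B''\to B'$.} Let $t=t^+$ be given by (C) for $B''$. The numerator is at most $e^{Km\sqrt L}$, and the denominator is
$$
\gtrsim G_{B_0B''}(L-1,L)\,G_{B''B''}(L,t)\,G_{B''B'}(t,t+1)\,G_{B'B'}(t+1,L').
$$
The last factor is $\asymp1$, so we obtain the same bound as in the second case.

\smallskip
\emph{4. The block $B'$ is critical, and every critical block $B''\to B'$ is flat.} Then $B$ and $B'$ are flat. With $l$ given by (D), the denominator is
\begin{align*}
&\gtrsim G_{B_0B}(0,L)\,G_{BB}(L,lL)\,G_{BB'}(lL,(l+1)L)\,G_{B'B'}((l+1)L,L')\\
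&\gtrsim G_{B_0B}(0,L)\,G_{BB'}(0,L).
\end{align*}
Summing over the itineraries with a single jump, we get
$$
\frac1R\gtrsim G_{B_0B}(0,L)\gtrsim\sum_{t=1}^LG_{B_0B}(t-1,t).
$$
The terms are positive and i.i.d., so $R=O(1/L)$ by the law of large numbers.

\smallskip
In the first three cases $R\le e^{-\sqrt{L_0}}$ for large $m$. The fourth case occurs only under (\ref{flat}). Since $L_0\sim2^m/m^{11d}$, this proves (a) for $n=2^m$, and by monotonicity for all $n$.

(b) Use the above properties at the least power of $2$ that exceeds $n$. The first bound follows from (B) and (\ref{apriori}). Now suppose that every critical block $B\to B'$ is flat. In an itinerary that ends in $B'$, the stays in critical blocks contribute bounded factors to $G$. The other stays contribute at most $n^K$ by Lemma \ref{martingale}~(b), and so do the jumps by (A). Thus $\sum_BG_{BB'}(0,n)\le n^K$, while $G_{B'B'}(0,n)\asymp1$.
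\end{proof}

\begin{thm}\label{key}
Assume (\ref{hyp}). Let $Z=Z_{B_0}$, and let $k(n)$ be the last $k$ with $\tau_k\le n$. There is $\delta>0$ such that, almost surely and uniformly in $X\ge0$,
$$
\Vert P_nX\wedge Z\Vert=O\big(\eta_{k(n)}\Vert P_nX\Vert+e^{(\lambda_1-\delta)n}\Vert X\Vert\big).
$$
\end{thm}

\begin{proof}
We apply Proposition \ref{perron} to $B_0$, and write $Y=Y_{B_0}$. Here $\Pi+J$ is the identity. Sorting the paths by their first visit to a critical block other than $B_0$, we have
$$
Q_k=Q_k^*+JQ_k+\sum_{t=1}^kQ_{t-1}^*M_tJQ_{t,k}.
$$
For $X\ge0$, (\ref{comparable}) gives $\Vert JQ_kX\Vert\gtrsim\Vert JQ_{t,k}X\Vert\min_BF_{BB}(0,t)$, where $B$ runs over the critical blocks. This minimum is $e^{\beta t+o(t)}$, and $\Vert M_t\Vert=e^{o(t)}$. By (\ref{star}),
$$
\Vert Q_{t-1}^*M_tJQ_{t,k}X\wedge Y\Vert\le e^{-\delta t+o(t)}\Vert JQ_kX\Vert,
$$
where $o(t)$ depends neither on $k$ nor on $X$. Summing over $t$, we get
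$$
\Vert Q_kX\wedge Y\Vert=O\big(e^{(\beta-\delta)k}\Vert X\Vert+\eta_k\Vert J_0Q_kX\Vert\big).
$$
Now take $k=k(n)$ and replace $X$ by $X'=P_{\tau_k,n}X$. We have $P_nX=P_{\tau_0}Q_kX'$, so $\Vert P_nX\wedge Z\Vert=O(\Vert Q_kX'\wedge Y\Vert)$. The columns of $P_{\tau_0}$ indexed by $B_0$ are nonnull, so $\Vert J_0Q_kX'\Vert=O(\Vert P_nX\Vert)$. Finally $\Vert X'\Vert\le n^K\Vert X\Vert$ and $k\sim n/\bar\ell$. The theorem follows with a smaller $\delta$.
\end{proof}

If $V$ is steady and $\lambda_1(V)=\lambda_1$, then Theorem \ref{key}, Proposition \ref{growth} and (\ref{wedge}) give
\begin{equation}\label{error}
\big\Vert[P_nV]-Z\big\Vert=O\big(\eta_{k(n)}+e^{-\delta n/2}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main} (iii)]
Under (\ref{hyp}), Theorem \ref{key} with $X=e_j$ shows that all the columns of a limit point of $[P_n]$ are proportional to $Z$. This is the last assertion.

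For the other assertions we restrict the matrices to $I_V$, so that (\ref{hyp}) holds and $\lambda_1(V)=\lambda_1$. If $V$ is steady, we conclude by (\ref{error}) and Proposition \ref{ratio}~(a).

Suppose that $-\infty<\lambda_1(A_vV)<\lambda_1$ for some word $v$. Choose $u$ such that $A_uA_vV$ is positive at an index of a live block. Whenever $\omega_1\dots\omega_n$ ends with $wuv$, the vector $P_nV$ is nonnull by Lemma \ref{blocks}~(c), and it vanishes on $C$. So $[P_nV]$ has a limit point that vanishes on $C$.

Next choose $u'$ such that $A_{u'}V$ is positive at an index of $B_0$, and put $V'=WA_{u'}V$. By Lemma \ref{blocks}~(c), no image of $V'$ by a product vanishes on $C$. Hence $V'$ is steady, and $[P_nV']\to Z$ by (\ref{error}). The word $wu'$ occurs infinitely often, so $Z$ is also a limit point of $[P_nV]$. As $Z$ does not vanish on $C$, the sequence diverges.
\end{proof}

\section{The case where all the columns converge}\label{allcolumns}

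\begin{proof}[Proof of Theorem \ref{main} (i)]
Let $C'$ be a live class. Among the classes that have access to $C'$, consider those with the greatest exponent, and choose one to which none of the others has access. It is distinguished, and its exponent is at least $\gamma(C')$.

Suppose that $C$ is the only distinguished class and is primitive. By the preceding observation, it is critical and has access to every live class. Thus (\ref{hyp}) holds, and $\lambda_1(V)\in\{\lambda_1,-\infty\}$ for every $V\ge0$. In particular every $V$ is steady. Each column of $P_n$ is eventually null or satisfies (\ref{error}), so
\begin{equation}\label{epsilon}
\varepsilon_n=O\big(\eta_{k(n)}+e^{-\delta n/2}\big).
\end{equation}
This tends to $0$ by Proposition \ref{ratio}.

Conversely, suppose that the nonnull normalized columns have a common limit with positive probability. Let $B$ be a live block of a distinguished class. By Proposition \ref{perron}, the common limit is $Z_B$. Let $j'$ belong to any live block $B'$. The vectors $P_{\tau_k}e_{j'}$ are nonnull and have the same support as $P_{\tau_0}e_{j'}$, so (\ref{support}) gives $B\to B'$. At most one block $B$ satisfies this for all live blocks $B'$. So the distinguished classes contain one live block in all, and we conclude by Lemma \ref{blocks}.
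\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
In the case (a) we have $\eta_n=0$, so $\varepsilon_n$ is exponentially small by (\ref{epsilon}). By (\ref{wedge}), $\Vert\wedge^2P_n\Vert\lesssim\varepsilon_n\Vert P_n\Vert^2$. Hence
$$
\lambda_2-\lambda_1\le\liminf_{n\to\infty}\frac1n\log\varepsilon_n<0.
$$
A column that is not eventually null satisfies $\lambda_1(e_j)=\lambda_1$ and $\lambda_2(e_j)\le\lambda_2$. So (iv) gives $\limsup\frac1n\log\varepsilon_n\le\lambda_2-\lambda_1$.

In the cases (b) and (c), the upper bounds follow from (\ref{epsilon}) and Proposition \ref{ratio}~(a). For the lower bounds, let $B'\ne B_0$ be a critical block, chosen as in (\ref{flat}) in the case (b), and let $j\in B'$. The class $C'$ of $B'$ has no access to $C$, so $Z$ vanishes on $C'$. By Lemma \ref{blocks}~(c) and (\ref{comparable}), the mass of $[P_{\tau_n}e_j]$ on $C'$ is at least a positive random constant times $F_{B'B'}(0,n)/\sum_BF_{BB'}(0,n)$. This is a lower bound for $\varepsilon_{\tau_n}$.

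The nonnull normalized columns of $P_{n+1}$ are convex combinations of those of $P_n$, so $\varepsilon_n$ is nonincreasing. Thus $\varepsilon_n\ge\varepsilon_{\tau_n}$, and Proposition \ref{ratio}~(b) gives both lower bounds. They exclude an exponential rate, so $\lambda_1=\lambda_2$ by (iv).
\end{proof}

\begin{proof}[Proof of Corollary \ref{columns}]
Let $\lambda_1(e_j)>-\infty$. An $e_j$-critical class to which no other one has access is distinguished. By the hypothesis it is unique, so it has access to all the $e_j$-critical classes. If all the distinguished classes are primitive, Theorem \ref{main}~(iii) therefore shows that $[P_ne_j]$ converges if and only if $e_j$ is steady.

It remains to find a divergent column when a distinguished class contains two live blocks $B\ne B'$. Let $j\in B$ and $j'\in B'$, and choose $h$ with $B'\to_hB\to_{h^{-1}}B'$. Then $i\to_hj$ implies $i\to j'$. At the infinitely many times $\sigma_i$ when the walk is equal to $h$, the vector $P_{\sigma_i}e_j$ is nonnull and its support is contained in $\supp P_{\tau_0}e_{j'}$. If $[P_ne_j]$ converged, its limit would be $Z_B$, and (\ref{support}) would give $B\to B'$. This contradicts Lemma \ref{blocks}~(b).
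\end{proof}

\section{The convergence of the normalized matrix}\label{matrix}

A common left eigenvector is necessary for the convergence of $[P_n]$ by \cite[Theorem 1 (iii)]{T1}. The following proposition says what must be added, for an exponential rate or in the presence of a gap. Given numbers $c_0,\dots,c_{s-1}$, let $\mathcal U_c$ be the sum of the ranges of the matrices $A(k)-c_kI$. This subspace is invariant, and $A(k)$ acts on $\mathbb R^d/\mathcal U_c$ as the scalar $c_k$.

\begin{pro}
(i) The matrix $[P_n]$ converges almost surely at an exponential rate if and only if, for some positive $c_0,\dots,c_{s-1}$, the exponent of the restrictions to $\mathcal U_c$ is less than $\lambda_1$.

(ii) Suppose that $\lambda_2<\lambda_1$. If the $A(k)$ have a common left eigenvector whose eigenvalues $c_k$ are positive and satisfy $\sum_kp_k\log c_k=\lambda_1$, then $[P_n]$ converges almost surely at an exponential rate. Otherwise it diverges almost surely.
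\end{pro}

\begin{proof}
(i) Suppose that the exponent on $\mathcal U_c$ is less than $\lambda_1$. By Lemma \ref{triangular}, $\mathcal U_c\ne\mathbb R^d$ and $\sum_kp_k\log c_k=\lambda_1$. Put $\tilde P_n=P_n/(c_{\omega_1}\cdots c_{\omega_n})$. The difference
$$
\tilde P_{n+1}-\tilde P_n=\tilde P_n\big(A(\omega_{n+1})/c_{\omega_{n+1}}-I\big)
$$
is exponentially small. The limit of $\tilde P_n$ is nonnull, since it induces the identity on $\mathbb R^d/\mathcal U_c$.

Conversely, suppose that $[P_n]\to P$. As in \cite[Section 6]{T1}, passing to the limit along the occurrences of the letter $k$ gives $PA(k)=c_kP$ with $c_k=\Vert PA(k)\Vert$. It also gives $\Vert P_{n+1}\Vert/\Vert P_n\Vert-c_{\omega_{n+1}}\to0$. Hence $\sum_kp_k\log c_k=\lambda_1$, and the $c_k$ are positive. They are eigenvalues, so only finitely many subspaces $\mathcal U_c$ can occur. Since $P$ vanishes on $\mathcal U_c$, an exponential rate forces the exponent on $\mathcal U_c$ to be less than $\lambda_1$.

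(ii) The preceding paragraph proves that the condition is necessary for convergence with positive probability. Conversely, the eigenvector can be taken real. Its kernel is then an invariant hyperplane that contains $\mathcal U_c$. Let $\mu$ be the exponent on this hyperplane. Lemma \ref{triangular}, applied to the exterior squares, gives $\mu+\lambda_1\le\lambda_1+\lambda_2$. So $\mu<\lambda_1$, and (i) applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} R. Aoun and Y. Guivarc'h, \emph{Random matrix products when the top Lyapunov exponent is simple}, J. Eur. Math. Soc. 22 (2020); arXiv:1705.09593.

\bibitem{BM} P. G. Barrientos and D. Malicet, \emph{Limit theorems for random matrix products with a simple top Lyapunov exponent}, arXiv:2610.12678.

\bibitem{BCG} L. Bienvenu, S. Cifuentes and H. Gimbert, \emph{Characterizing normality via automata and random matrix products}, arXiv:2604.12457.

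\bibitem{BH} M. Bj\"orklund and T. Hartnick, \emph{Biharmonic functions on groups and limit theorems for quasimorphisms along random walks}, Geom. Topol. 15 (2011), 123--143.

\bibitem{BL} P. Bougerol and J. Lacroix, \emph{Products of random matrices with applications to Schr\"odinger operators}, Birkh\"auser, 1985.

\bibitem{FK} H. Furstenberg and Y. Kifer, \emph{Random matrix products and measures on projective spaces}, Israel J. Math. 46 (1983), 12--32.

\bibitem{GG} B. Gerencs\'er and L. Gerencs\'er, \emph{Tight bounds on the convergence rate of generalized ratio consensus algorithms}, arXiv:1901.11374.

\bibitem{GS} B. Gerencs\'er and L. Szemer\'edi, \emph{Convergence rate analysis of ratio consensus algorithms with column-allowable matrices}, arXiv:2605.28455.

\bibitem{H} H. Hennion, \emph{Limit theorems for products of positive random matrices}, Ann. Probab. 25 (1997), 1545--1587.

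\bibitem{HM} G. H\"ogn\"as and A. Mukherjea, \emph{Probability measures on semigroups}, Plenum Press, 1995.

\bibitem{LU} M. Lustig and C. Uyanik, \emph{Perron--Frobenius theory and frequency convergence for reducible substitutions}, arXiv:1605.02242.

\bibitem{OT} \'E. Olivier and A. Thomas, \emph{Projective convergence of columns for inhomogeneous products of matrices with nonnegative entries}, arXiv:0908.4171.

\bibitem{R} D. Ruelle, \emph{Ergodic theory of differentiable dynamical systems}, Publ. Math. IH\'ES 50 (1979), 27--58.

\bibitem{Sc} H. Schneider, \emph{The influence of the marked reduced graph of a nonnegative matrix on the Jordan form and on related properties: a survey}, Linear Algebra Appl. 84 (1986), 161--189.

\bibitem{S} E. Seneta, \emph{Non-negative matrices and Markov chains}, second edition, Springer, 1981.

\bibitem{T1} A. Thomas, \emph{Almost sure convergence of products of $2\times2$ nonnegative matrices}, arXiv:1302.4715.

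\bibitem{T2} A. Thomas, \emph{Normalized image of a vector by an infinite product of nonnegative matrices}, arXiv:1808.09803.

\end{thebibliography}
\end{document}
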